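\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NI}{\noindent}

\begin{document}

\title{\large\bf\sc On the complexity of sparse solution of $Z$-tensor complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\NI We determine the complexity of finding a sparse solution of the tensor complementarity problem with an arbitrary $Z$-tensor and an arbitrary vector $q$. In time polynomial in the input length and $\log(1/\epsilon)$, our algorithm either detects infeasibility or finds an exact sparse solution of a problem whose data differ from the given data by at most $\epsilon$. The support of this vector lies in the support of every solution of the given problem. Finding the support of a sparse solution of the given problem itself takes polynomially many arithmetic operations. On a Turing machine this exact task is polynomial time equivalent to PosSLP, even for third order strong $M$-tensors. No condition number or size bound is assumed. For partially $Z$-tensors, solvability is complete for the existential theory of the reals.\\

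\NI{\bf Keywords:} Tensor complementarity problem, sparse solution, $Z$-tensor, least element, polynomial time algorithm, PosSLP.

\NI{\bf AMS subject classifications:} 15A69, 90C33, 90C60.
\end{abstract}

\section{Introduction}

Equilibria of multilinear games can be described by tensor complementarity problems, as Huang and Qi \cite{HQ} showed. An equilibrium that uses few pure strategies then corresponds to a solution with few nonzero components. For a real tensor $\A$ of order $m$ and dimension $n$ and a vector $q\in\R^n$, the problem TCP$(q,\A)$ of Song and Qi \cite{SQ} asks for $u\in\R^n$ with
\begin{equation}
u\geq0,\qquad \A u^{m-1}+q\geq0,\qquad u^T(\A u^{m-1}+q)=0.
\end{equation}
A solution with the fewest nonzero components is called a sparse solution.

The case $m=2$ is the linear complementarity problem, whose sparse solutions were studied by Shang, Zhang and Xiu \cite{SZX} and by Chen and Xiang \cite{CX}. For a $Z$-matrix, the least element of the feasible set is a sparse solution. The method of Chandrasekaran \cite{Ch} finds it by enlarging the support and solving at most $n$ linear systems. Tamir \cite{Ta} extended the least element theory to nonlinear $Z$-functions.

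Luo, Qi and Xiu \cite{LQX} applied this theory to $Z$-tensors. For $q\leq0$ they reduced the sparse problem to a polynomial program. Their preprint describes this as a polynomial time solution, but proves no running time. Deb and Das \cite{DD} showed that the least element is sparse for every $q$, and that it is the limit of global minimizers of an $l_p$ regularized Fischer--Burmeister model. Xie, Li and Xu \cite{XLX} computed the least element by enlarging the support, with a tensor equation or a mathematical program at each step. For iterative methods for strong $M$-tensors see \cite{Guo}, \cite{LCG} and \cite{LGX}. These works establish exactness or convergence. To our knowledge, no polynomial bound was known for the work needed to find a sparse solution.

The closest complexity results concern other problems. Friedland and Gaubert \cite{FG} approximated the spectral radius of a weakly irreducible nonnegative tensor in polynomial time by geometric programming. Etessami, Stewart and Yannakakis \cite{ESY} approximated least fixed points of probabilistic polynomial systems in polynomial time. They also reduced exact comparisons to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. In both settings the feasible set is convex in logarithmic variables, as it is for a $Z$-tensor with $q\leq0$. When $q$ has both signs, the feasible set can have exponentially many components. The least element can also be doubly exponentially large.

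In this article we settle the question for all $Z$-tensors and all $q$.
\begin{itemize}
\item Up to an arbitrarily small perturbation of the data, a sparse solution can be found in polynomial time (Theorem \ref{bit}). The perturbation never enlarges the support.
\item Without any perturbation, feasibility and the support of a sparse solution can be found with polynomially many arithmetic operations (Theorem \ref{exact}).
\item In the bit model the exact problem is equivalent to PosSLP (Corollary \ref{equiv}). So it has a polynomial time algorithm if and only if PosSLP has one.
\end{itemize}
The main device is a convex test. For any trial vector, it finds one component in which the solution of a nonconvex subproblem can be compared with that vector. This permits bisection in all components together.

Section 2 fixes the notation and lists the results that we quote. Section 3 gives the algorithm, its analysis in the two models of computation, and the lower bounds.

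\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, $\|u\|=\max_i|u_i|$, and $\|u\|_0$ for the size of the support of $u$. Products, quotients, powers, minima, $\exp$ and $\ln$ of vectors are componentwise. The real tensors of order $m\geq2$ and dimension $n$ form the set $T_{m,n}$, the identity tensor is $\mathcal I$, and
\[(\A u^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}.\]
The feasible set is FEA$(q,\A)=\{u\geq0:\A u^{m-1}+q\geq0\}$. For $\lambda\in\R^n_+$, we denote by TCP$_\lambda$ the problem obtained by adding $\lambda_i$ to both $a_{i\dots i}$ and $q_i$, for each $i$.

\begin{defn}\cite{LQX}
A tensor $\A$ is a \emph{$Z$-tensor} if it has no positive entry off the diagonal. It is a \emph{partially $Z$-tensor} if $a_{ii_2\dots i_m}\leq0$ whenever $i\notin\{i_2,\dots,i_m\}$. It is a \emph{strong $M$-tensor} if $\A=s\mathcal I-\mathcal B$, where $\mathcal B\geq0$ has spectral radius less than $s$.
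\end{defn}

\begin{theorem}\cite{LQX}\label{least}
If $\A$ is a $Z$-tensor and FEA$(q,\A)$ is nonempty, then this set has a least element $u^*$, and $u^*$ solves TCP$(q,\A)$.
\end{theorem}

\NI Every solution is at least $u^*$. Hence $u^*$ is a sparse solution \cite{DD}, and all sparse solutions have the same support.

\begin{theorem}\cite[Theorem 4.3]{GLQX}\label{strongM}
A $Z$-tensor $\A$ is a strong $M$-tensor if and only if $\A u^{m-1}>0$ for some $u>0$.
\end{theorem}

A tensor is given by the list of its nonzero entries. Let $N$ be $m+n$ plus the number of these entries. For rational data let $L\geq N$ be the bit length of $(\A,q)$. \emph{Time} refers to a Turing machine. A \emph{floating point number} is $a2^b$, with the integers $a,b$ written in binary. An \emph{arithmetic operation} is an exact addition, subtraction, multiplication, division or comparison of reals, or a $k$th root of a nonnegative real with $k\leq m$.

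\begin{defn}\cite{ABKM}
\emph{PosSLP} is the following problem. Given a straight line program that computes an integer from $1$ using $+,-,\times$, decide whether this integer is positive.
\end{defn}

\begin{theorem}\cite[Theorem 4.3.13]{GLS}\label{convex}
Let $P:\R^n\to\R$ be convex with Lipschitz constant $C$, and let $C,t,\mu$ be positive rationals. Given an oracle that evaluates $P$ to any prescribed accuracy, one can find a rational point of $[0,t]^n$ that minimizes $P$ on this box up to an error $\mu$. The time is polynomial in $n$ and the bit lengths of $C,t,\mu$.
\end{theorem}

\NI We also use the central cut step of the ellipsoid method \cite{GLS}. It takes $O(n^2)$ arithmetic operations and multiplies the volume by at most $\exp(-1/(2n+2))$. The next result combines quantifier elimination with Cauchy's bound for roots.

\begin{theorem}\cite[Theorem 14.16]{BPR}\label{sep}
There is a polynomial $\pi$ with the following property. Let $Z\subseteq\R$ be defined by a prenex formula over the reals with integer coefficients, at most two blocks of quantifiers, and length $l$ when degrees are written in unary. Then each nonzero boundary point $t$ of $Z$ satisfies $2^{-2^{\pi(l)}}\leq|t|\leq2^{2^{\pi(l)}}$.
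\end{theorem}

\begin{theorem}\cite{AAM}\label{inv}
Deciding whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ is complete for $\exists\R$, the complexity class of the existential theory of the reals.
\end{theorem}

\section{Main results}

We begin with an example in which no continuous change of coordinates makes the feasible set convex.

\begin{examp}
Let $\A u^2+q=(u_1^2-3u_1u_2+2,\;u_2^2-1)^T$. Theorem \ref{strongM} with $u=(4,1)^T$ shows that $\A$ is a strong $M$-tensor. The solutions are $(0,1)^T$, $(1,1)^T$ and $(2,1)^T$, and no feasible point has $1<u_1<2$. With $k$ independent copies there are $3^k$ solutions, and the feasible set has at least $2^k$ components.
\end{examp}

Let $\A$ be a $Z$-tensor and put $d=m-1$. We may assume that $\mathcal B=\mathcal I-\A\geq0$. To arrange this, divide $\A$, $q$ and the tolerance $\epsilon$ by $\max(1,\max_ia_{i\dots i})$. As in \cite{LGX}, we use the variables $y_i=u_i^d$. Define
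\[G_i(y)=\sum_{i_2,\dots,i_m}b_{ii_2\dots i_m}(y_{i_2}\cdots y_{i_m})^{1/d},\qquad r_i(y)=\frac{G_i(y)-q_i-y_i}{1+y_i}.\]
Each $G_i$ is a nonnegative combination of geometric means, so it is nondecreasing and concave on $\R^n_+$. The vector $u=y^{1/d}$ is feasible for TCP$_\lambda$ exactly when $r(y)\leq\lambda$. The first lemma gives a way to increase $y$ without passing any feasible point.

\begin{lemma}\label{safe}
Let $0\leq y\leq y'$, $y\leq z$ and $r(z)\leq\lambda$. Suppose that $r_i(y)>\lambda_i$ and $r_i(y')\geq\lambda_i$ whenever $y_i'>y_i$. Then $y'\leq z$.
\end{lemma}
\begin{proof}
The function $\Delta_i(x)=(1+x_i)(r_i(x)-\lambda_i)$ is concave, and it is nondecreasing in $x_j$ for $j\neq i$. Take the largest $t\in[0,1]$ with $x=y+t(y'-y)\leq z$. If $t<1$, then $x_i=z_i$ for some $i$ with $y_i'>y_i$. This gives the contradiction
\[0\geq\Delta_i(z)\geq\Delta_i(x)\geq(1-t)\Delta_i(y)+t\Delta_i(y')>0.\qedhere\]
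\end{proof}

For $S\subseteq[n]$ we extend vectors in $\R^S$ by zeros. A map $T:\R^S_+\to\R^S$ is \emph{admissible} if $T(0)\geq e$ and $T_i(v)=\omega G_i(\ell+v)-c_i$ for some $\omega>0$, $\ell\in\R^n_+$ and $c\in\R^S$. For $M\geq1$ and $\eta\in(0,1)$, the \emph{subproblem} $(T,M,\eta)$ is to do one of the following:
\begin{itemize}
\item[(i)] assert correctly that some $v>0$ has $T(v)\geq v$ and $\|v\|>M$;
\item[(ii)] find $v>0$ with $|T(v)-v|\leq\eta v$.
\end{itemize}
The algorithm enlarges the support in the manner of \cite{Ch}, \cite{Ta} and \cite{XLX}. Its parameters are $\epsilon\in(0,1)$ and $R\geq4$.

\medskip
\NI{\bf Algorithm.}

\NI{\it Step 0.} Set $y=0$, $S=\emptyset$ and $\sigma=\epsilon/4$.

\NI{\it Step 1.} Either verify that $r_j(y)\leq\epsilon$ for all $j\notin S$ and return $u=y^{1/d}$, or find $j\notin S$ with $r_j(y)\geq\epsilon/2$ and add it to $S$.

\NI{\it Step 2.} Put $\kappa=\sigma/(1+\sigma)$ and
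\begin{equation}\label{T}
T_i(v)=\sigma^{-1}\big(G_i(y+\kappa v)-q_i-\sigma-(1+\sigma)y_i\big),\qquad i\in S.
\end{equation}
Solve the subproblem $(T,R/\kappa,\sigma/4)$. In case (i), reject.

\NI{\it Step 3.} Replace $y$ by $y+\kappa v$ and $\sigma$ by $\sigma/4$. If $\|y\|>R$, reject. Otherwise go to Step 1.

\begin{theorem}\label{outer}
The algorithm solves at most $n$ subproblems, and their maps are admissible. If it rejects, then no $u\in$ FEA$(q,\A)$ has $\|u\|^d\leq R$. Otherwise it returns the least solution of TCP$_\lambda$ for some $\lambda$ with $0\leq\lambda\leq\epsilon e$, and this vector lies below every point of FEA$(q,\A)$.
\end{theorem}
\begin{proof}
Each round enlarges $S$, so there are at most $n$ rounds. For $y'=y+\kappa v$ and $i\in S$,
\begin{equation}\label{id}
\sigma(T_i(v)-v_i)=(1+y_i')(r_i(y')-\sigma).
\end{equation}
We claim that $r_i(y)\geq2\sigma$ on $S$ whenever Step 2 starts. This is true for the index just added. If it is true on $S$, then (\ref{id}) gives
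\begin{equation}\label{T0}
T_i(0)\geq1+y_i,
\end{equation}
and so $T$ is admissible, by the homogeneity of $G$. In case (ii), (\ref{id}) and $\kappa v_i\leq y_i'$ give
\begin{equation}\label{res}
|r_i(y')-\sigma|\leq(1+\sigma)\sigma/4\leq\sigma/2,\qquad i\in S.
\end{equation}
This proves the claim for the next round.

Lemma \ref{safe} with $\lambda=0$ shows inductively that every iterate lies below every $z\geq0$ with $r(z)\leq0$. In case (i), (\ref{id}) shows that the lemma also applies to $y+\kappa v$, whose norm exceeds $R$. So both kinds of rejection are correct.

Suppose that $y^{1/d}$ is returned, and put $\lambda=\max(0,r(y))$. By Step 1 and (\ref{res}), $\lambda\leq\epsilon e$. Also $\lambda_i$ is at most $3/2$ times the last value of $\sigma$ used in Step 2, for $i\in S$. Hence in every round, and for each $i$ in the set $S$ of that round, $r_i>\lambda_i$ at the start and $r_i\geq\lambda_i$ at the end. By Lemma \ref{safe}, the returned vector lies below every feasible point of TCP$_\lambda$. It is itself feasible for TCP$_\lambda$, so it is the least solution by Theorem \ref{least}.
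\end{proof}

Now we solve the subproblem on a Turing machine. We must allow $M$ to be doubly exponential, so we work with $\ln v$. If $h$ is nonnegative and concave on an orthant, then
\begin{equation}\label{subhom}
h(tv)/t\ \mbox{ is nonincreasing in }t>0.
\end{equation}
If $h$ is also positive and nondecreasing, it follows that $\ln h(\exp x)$ is nondecreasing and $1$-Lipschitz for $\|\cdot\|$.

\begin{lemma}\label{contr}
Let $(\A,q)$ and $\sigma$ be rational, let $y$ be a floating point vector, and let the map (\ref{T}) satisfy (\ref{T0}). Let $\theta\in[1/2,1)$ and $\tau\in(0,1)$ be rational. Then $\Phi(x)=\theta\ln T(\exp x)$ has a unique fixed point $x^*$, and $x^*\geq0$. A rational $x$ with $\|x-x^*\|\leq2n\tau$ can be found in time polynomial in the length of these data.
\end{lemma}
\begin{proof}
The map $\Phi$ is a nonnegative, nondecreasing $\theta$-contraction. It maps $[0,D]^S$ into itself if $D\geq\|\Phi(0)\|/(1-\theta)$. We fix such an integer $D\geq1$ of polynomial bit length. For $s\geq0$, considering the largest component of $x^*-x$ or of $x-x^*$ gives
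\begin{equation}\label{cmp}
\Phi(x)\leq x+se\ \Rightarrow\ x^*\leq x+\frac{se}{1-\theta},\qquad
\Phi(x)\geq x-se\ \Rightarrow\ x^*\geq x-\frac{se}{1-\theta}.
\end{equation}
Write $T_i=E_i-\beta_i$, where
\[E_i(v)=\sigma^{-1}\big(G_i(y+\kappa v)+|q_i|-q_i\big),\qquad \beta_i=\sigma^{-1}\big(|q_i|+\sigma+(1+\sigma)y_i\big).\]
By (\ref{T0}), $E_i\leq CT_i$ with $C=1+(\|q\|+2)/\sigma$. The function $g_i(x)=\ln E_i(\exp x)$ is nondecreasing and $1$-Lipschitz. It is convex, since sums, products and positive powers preserve log-convexity. It is the logarithm of a sum of nonnegative terms, so it can be evaluated to any accuracy in polynomial time.

{\it The test.} Given a rational $c\in[0,D]^S$, we find an index $j$ and establish one of the inequalities
\begin{equation}\label{answer}
x_j^*\leq c_j+\tau,\qquad x_j^*\geq c_j-\tau.
\end{equation}
Put $\mu=(1-\theta)\tau/(4C)$ and $t=D/(1-\theta)$. For $\xi\in\R^S$ let
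\[z^i=c+\xi-\theta^{-1}\xi_ie,\qquad F_i(\xi)=g_i(z^i)-\ln\big(\beta_i+\exp(c_i/\theta)\big).\]
Then $F_i$ is convex, nondecreasing in $\xi_j$ for $j\neq i$, and $2$-Lipschitz in $\xi_i$. If $F_i(\xi)\leq\mu$, then $\exp(c_i/\theta)\geq T_i-\mu E_i\geq(1-C\mu)T_i$, where $T_i$ and $E_i$ are evaluated at $\exp z^i$. If $F_i(\xi)\geq-\mu$, then similarly $\exp(c_i/\theta)\leq(1+2C\mu)T_i$. Thus
\begin{equation}\label{F}
F_i(\xi)\leq\mu\ \Rightarrow\ \Phi_i(z^i)\leq c_i+2C\mu,\qquad
F_i(\xi)\geq-\mu\ \Rightarrow\ \Phi_i(z^i)\geq c_i-2C\mu.
\end{equation}

First evaluate $F$ at $\xi=te$, where $z^i\leq0\leq x^*$. We either find $j$ with $F_j(te)\geq-\mu$ or verify that $F(te)\leq0$. In the first case $x_j^*\geq\Phi_j(z^j)\geq c_j-\tau$, and the test is complete. In the second case put $\nu=\mu/(2nt)$. Use Theorem \ref{convex} to minimize
\[P(\xi)=\max\big(0,\max_iF_i(\xi)\big)+\nu e^T\xi\]
over $[0,t]^S$ up to an error $\nu\mu/4$. Since $P(te)\leq\mu/2$, the point $\xi$ found has $F(\xi)\leq\mu e$. Moreover $F_i(\xi)\geq-\mu$ whenever $\xi_i\geq\mu$. Otherwise lowering $\xi_i$ by $\mu/2$ would lower $P$ by at least $\nu\mu/2$.

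Suppose that $\xi_j<\mu$ for some $j$. For all $i$, (\ref{F}) gives
\[\Phi_i(c+\xi)\leq\Phi_i(z^i)+\xi_i\leq c_i+\xi_i+2C\mu.\]
So $x_j^*\leq c_j+\tau$ by (\ref{cmp}). Suppose instead that $\xi\geq\mu e$. Choose $j$ with $\xi_j$ largest and put $x=c+\xi-\xi_je$. Then $z^i\leq x+(\xi_j-\xi_i)e$, and so for all $i$
\[\Phi_i(x)\geq\Phi_i(z^i)-(\xi_j-\xi_i)\geq x_i-2C\mu.\]
Since $x_j=c_j$, (\ref{cmp}) gives $x_j^*\geq c_j-\tau$.

{\it Bisection.} Keep intervals $[a_j,b_j]$, initially $[0,D]$, with $a_j-\tau\leq x_j^*\leq b_j+\tau$. Apply the test to the vector of midpoints. By (\ref{answer}), one interval can be halved. After at most $n\lceil\log_2(D/\tau)\rceil$ tests some interval has length at most $\tau$. Fix that variable at $a_j$, which is within $2\tau$ of $x_j^*$, and delete its equation. The remaining map has all the properties used above. By the contraction property its fixed point is within $2\tau$ of the remaining components of $x^*$. Repeat until all variables are fixed.
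\end{proof}

\begin{theorem}\label{bit}
Let $\A$ be a rational $Z$-tensor, $q$ a rational vector, and $\epsilon\in(0,1)$. In time polynomial in $L$ and $\log(1/\epsilon)$ one can either report correctly that FEA$(q,\A)$ is empty, or find a floating point vector $y$ for which $u=y^{1/(m-1)}$ has the following properties.
\begin{itemize}
\item[(a)] For some $\lambda$ with $0\leq\lambda\leq\epsilon e$, the vector $u$ is the least solution of TCP$_\lambda$, and hence a sparse solution of TCP$_\lambda$.
\item[(b)] Every solution $\bar u$ of TCP$(q,\A)$ satisfies $u\leq\bar u$, and hence $\|u\|_0\leq\|\bar u\|_0$.
\end{itemize}
\end{theorem}
\begin{proof}
We may take $\epsilon$ to be a power of $2$. If the problem is feasible, then $u_i^*$ is the boundary point of $\{t:u_i\leq t\mbox{ for some }u\in\mbox{FEA}(q,\A)\}$. By Theorem \ref{sep} there is $H=2^{2^{\mathrm{poly}(L)}}$ such that
\begin{equation}\label{H}
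u_i^*=0\quad\mbox{or}\quad 1/H\leq u_i^*\leq H.
\end{equation}
Run the algorithm with $R=H^d$. Its answer is correct by Theorem \ref{outer}, so it remains to implement the steps. Throughout, $\sigma\geq4^{-n-1}\epsilon$. In Step 1 we have $r_j(y)=G_j(y)-q_j$. The two alternatives overlap, so polynomially many leading bits of $G_j(y)$ suffice.

In Step 2 choose an integer $K\geq\max(1,\ln M)$ of polynomial bit length, and put $\theta=1-\eta/(16K)$. Lemma \ref{contr} gives $x$ with $\|x-x^*\|\leq\eta/32$. If $\|x\|>K+1$, then $v=\exp x^*$ satisfies $T(v)=v^{1/\theta}\geq v$ and $\|v\|>M$. This is case (i). Otherwise $\|x^*\|\leq3K$, and every $v$ with $\|\ln v-x^*\|\leq\eta/16$ satisfies
\[\|\ln T(v)-\ln v\|\leq(\theta^{-1}-1)3K+\eta/8\leq\eta/2.\]
Every such $v$ is therefore a valid answer in case (ii).

In particular $v=\exp x$ is valid, and (\ref{T0}) gives $v_i\geq(1+y_i)/2$. Rounding $y+\kappa v$ with relative error $\kappa\eta/200$ thus amounts to changing $\ln v$ by at most $\eta/32$. So the next iterate can be taken to be a floating point vector. The length of its mantissas depends only on $\sigma$, and its exponents have polynomial bit length.
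\end{proof}

\begin{remk}
Convex minimization in logarithmic variables was used for nonnegative tensors in \cite{FG}. Here $\Phi$ need not be convex, and the test uses only the convexity of the sublevel sets of its components. A polynomial algorithm for general contractions has recently been announced (see the account in \cite{NF}). We do not use it.
\end{remk}

The next result shows that the support found is exact for almost all data. For $t\geq0$ let $\Sigma(t)$ be the support of the least solution of TCP$_{te}$, or the word ``infeasible'' if there is no solution.

\begin{corol}
Let $\epsilon\in(0,1)$ be a power of $2$, and draw $t$ uniformly from $\{k\epsilon2^{-b}:0\leq k<2^b\}$. In time polynomial in $L$, $b$ and $\log(1/\epsilon)$, the algorithm finds $\Sigma(t)$ with probability at least $1-(n+1)2^{-b}$.
\end{corol}
\begin{proof}
Apply Theorem \ref{bit} to TCP$_{te}$ with tolerance $\epsilon'=\epsilon2^{-b}$. A returned vector is feasible for TCP$_{(t+\epsilon')e}$ and lies below all feasible points of TCP$_{te}$. So the answer is exact if $\Sigma(t)=\Sigma(t+\epsilon')$. The feasible set grows with $t$, so $\Sigma$ changes at most $n+1$ times.
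\end{proof}

Now we turn to the unperturbed problem. Here $\epsilon$ must be doubly exponentially small, so we need to solve the subproblem with a cost polynomial in $\log\log(M/\eta)$. The following class of maps makes this possible.

\begin{defn}
A map $f$ on the positive vectors of $\R^S$ is \emph{balanced} if for each $v>0$ there are weights $w_{ij}\geq0$, for $i\in S$ and $j\in S\cup\{0\}$, with $\sum_jw_{ij}=f_i(v)$, $w_{i0}\geq1/v_i$, and
\begin{equation}\label{bal}
\sum_jw_{ij}\Big(1-\frac{g_i}{g_j}\Big)\leq f_i(vg)-f_i(v)\leq\sum_jw_{ij}\Big(\frac{g_j}{g_i}-1\Big)
\end{equation}
for all $g>0$, where $g_0=1$. It is \emph{log-balanced} if the left side can be raised to $\sum_jw_{ij}\ln(g_j/g_i)$. We call $v$ an \emph{upper point} if $f(v)\leq e$, a \emph{lower point} if $f(v)\geq e$, and a \emph{root} if $f(v)=e$.
\end{defn}

Both properties survive when some variables are fixed and their equations are deleted: the weights of these variables are added to $w_{i0}$. We record three consequences of the definition.
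\begin{itemize}
\item[(P1)] The map $f$ is continuous, and $f_i$ is nondecreasing in $v_j$ for $j\neq i$. So the minimum of two upper points is an upper point. Upper points are at least $e$. For $t\geq1$ we have $f_i(tv)\leq f_i(v)-(1-1/t)/v_i$.
\item[(P2)] Every lower point $a$ is below every upper point $v$. Indeed, if $g=a/v$ had a largest component $g_i>1$, then (\ref{bal}) and $w_{i0}>0$ would give $f_i(a)<f_i(v)\leq1$.
\item[(P3)] If there is an upper point, then there is a unique root. An upper point with the least sum of components is a root, because $v_i$ can be lowered when $f_i(v)<1$. Uniqueness follows from (P2).
\end{itemize}

\begin{lemma}\label{maps}
Let $T$ be admissible and $U>0$. Put
\[f_i(v)=\frac{T_i(v)}{v_i},\qquad f_i^U(v)=\frac{T_i(U_iv/v_i)-1}{U_i}+\frac1{v_i}.\]
Then $f$ is balanced and $f^U$ is log-balanced, with weights computable in $\mathrm{poly}(N)$ arithmetic operations. Moreover $f(v)\geq f^U(v)$ for $v\leq U$, and $f(v)\leq f^U(v)$ for $v\geq U$.
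\end{lemma}
\begin{proof}
The last statement is (\ref{subhom}) for $T_i-1$. The weights below are first derivatives, which gives the bound on their cost.

For $f^U$ put $z=U_iv/v_i$, $w_{i0}=1/v_i$ and $w_{ij}=z_j\partial_jT_i(z)/U_i$ for $j\in S\setminus\{i\}$. Choose $w_{ii}$ to make the sum equal to $f^U_i(v)$. Concavity gives $T_i(z)-\nabla T_i(z)^Tz\geq T_i(0)\geq1$, so $w_{ii}\geq0$. Replacing $v$ by $vg$ replaces $z$ by $zg/g_i$. The upper bound is now the tangent inequality for the concave function $T_i$. The logarithmic lower bound is the tangent inequality for the convex function $T_i(\exp x)$.

For $f$ consider $\hat T(x_0,x)=x_0T_i(x/x_0)$, which is concave and homogeneous of degree one. Put $w_{ij}=x_j\partial_j\hat T/v_i$, evaluated at $(1,v)$. These weights add up to $f_i(v)$ by Euler's identity, and $w_{i0}\geq1/v_i$ as above. We have $f_i(vg)=\hat T(1/g_i,vg/g_i)/v_i$, so the upper bound in (\ref{bal}) is again a tangent inequality. So is the lower bound, once we show that $\hat T$ is convex as a function of the reciprocals $1/x_j$.

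The function $\hat T$ is $x_0T_i(0)$ plus a nonnegative combination of functions
\[\Psi=\prod_j(x_0\ell_j+x_j)^{\alpha_j}-x_0\prod_j\ell_j^{\alpha_j}.\]
Here the $\alpha_j$ are positive with sum $1$, and $x_j=0$ for $j\in[n]\setminus S$. If a factor of the first product vanishes, then $\Psi\equiv0$. Otherwise put
\[t_j=\frac{x_0\ell_j}{x_0\ell_j+x_j},\qquad s_j=1-t_j,\qquad\gamma=\prod_jt_j^{\alpha_j}.\]
Convexity in the reciprocals means that $-\nabla^2\Psi[xh,xh]\leq2\sum_jx_j\partial_j\Psi\,h_j^2$ for all $h$, with $j=0$ included. After division by the first product in $\Psi$, this reads
\begin{equation}\label{var}
\mathrm{Var}(s_jh_j+t_jh_0)\leq2\,\mathrm E(s_jh_j^2)+2h_0^2(\mathrm E\,t_j-\gamma),
\end{equation}
where $j$ has the distribution $\alpha$. Since $s_j/2+(1+t_j)/2=1$, the Cauchy--Schwarz inequality gives
\[\mathrm{Var}(s_jh_j+t_jh_0)\leq\mathrm E\big(s_jh_j+(t_j-\gamma)h_0\big)^2\leq2\,\mathrm E(s_jh_j^2)+2h_0^2\,\mathrm E\frac{(t_j-\gamma)^2}{1+t_j}.\]
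This proves (\ref{var}) if $\gamma=0$. For $t,\gamma\in(0,1]$, Jensen's inequality gives
\[t-\gamma-\gamma\ln\frac t\gamma=(t-\gamma)^2\int_0^1\frac{\zeta\,d\zeta}{\gamma+\zeta(t-\gamma)}\geq\frac{3(t-\gamma)^2}{2(\gamma+2t)}\geq\frac{(t-\gamma)^2}{1+t}.\]
Since $\mathrm E\ln(t_j/\gamma)=0$, (\ref{var}) also holds for $\gamma>0$.
\end{proof}

The bounds (\ref{bal}) are analogous to the harmonic and arithmetic bounds for operator means \cite{KA}. They lead to a Newton step whose convergence involves only absolute constants. Newton methods for a residual divided by the variable appear in \cite{LGX}.

Let $v$ be an upper or lower point of a balanced map. Define the matrix $\Lambda$ by $(\Lambda h)_i=\sum_jw_{ij}(h_i-h_j)$, where $h_0=0$. It is a $Z$-matrix with $\Lambda e>0$, so $\Lambda^{-1}\geq0$. Put
\[\rho=|f(v)-e|,\qquad h=\Lambda^{-1}\rho,\qquad\delta=\|h\|,\qquad p=e-\frac h{1+\delta}.\]
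The \emph{Newton step} is $v^+=vp$ at an upper point and $v^+=v/p$ at a lower point. The largest factor by which it changes a component is $1+\delta$.

\begin{lemma}\label{newton}
The point $v^+$ is of the same kind as $v$. If $\delta\leq1/2$, then $\|\rho\|\leq2\delta$, the next step has $\delta^+\leq\frac43\delta^2$, and all later iterates are within a factor $2$ of $v$. Let $v^*$ be the root and $K\geq2$. Starting from an upper point $v$, we reach an upper point with $f\geq(1-2^{-K})e$ in $O(e^T\ln(v/v^*)+\log K)$ steps.
\end{lemma}
\begin{proof}
Let $Q_i(g)$ be the right side of (\ref{bal}). Then (\ref{bal}) says that
\[f_i(vg)\leq f_i(v)+Q_i(g),\qquad f_i(v/g)\geq f_i(v)-Q_i(g).\]
Since $Q_i(p)=\rho_i/(1+\delta-h_i)\leq\rho_i$, the first claim follows.

Let $\delta\leq1/2$ and $p'=e+h/(1-\delta)\leq2e$. Then $Q_i(p')=-\rho_i/(1-\delta+h_i)\leq-\rho_i$. So $v/p'$ is a lower point if $v$ is an upper point, and $vp'$ is an upper point if $v$ is a lower point. By (P2), no later iterate passes this point. This gives the factor $2$, and also
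\[1+\delta^+\leq\max_ip_ip_i'=\max_i\Big(1+\frac{h_i(2\delta-h_i)}{1-\delta^2}\Big)\leq1+\frac43\delta^2.\]
Moreover $\rho_i=(\Lambda h)_i\leq\delta f_i(v)\leq\delta(1+\rho_i)$, so $\rho_i\leq2\delta$.

Finally, a step from an upper point with $\delta>1/2$ lowers the nonnegative number $e^T\ln(v/v^*)$ by at least $\ln(3/2)$. Once $\delta\leq1/2$, the convergence is quadratic.
\end{proof}

\begin{lemma}\label{logsolve}
Let $f$ be log-balanced, and let $z$ be an upper point with $\|z\|\leq2^K$, where $K\geq2$. An upper point $v\leq z$ with $f(v)\geq(1-2^{-K})e$ can be found with $\mathrm{poly}(n,\log K)$ arithmetic operations and evaluations of the weights.
\end{lemma}
\begin{proof}
Let $v^*$ be the root and $x^*=\ln v^*\in[0,K]^S$. Given $a$ with $\ln a\in[0,K+1]^S$, we first show how to find either
\begin{itemize}
\item[(A)] an upper point below $2^{n+1}a$, or
\item[(B)] a vector $c$ with $\sum_j|c_j|\leq2$ and $c^T(x^*-\ln a)>1/2$.
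\end{itemize}
Start with $v=a$ and repeat the following. If $2v$ is an upper point, stop. Otherwise $J=\{i:f_i(v)\geq1\}$ is nonempty by (P1). With the other variables fixed, $v_J$ is a lower point. Compute its Newton step. If $\delta>1/2$, stop, and otherwise take the step.

The set $J$ never shrinks, so $v\geq a$ with equality outside $J$. While $J$ is unchanged, $v$ at most doubles and $\delta$ decreases quadratically. Hence $v\leq2^na$ throughout, and a stop of the first kind gives (A). If $\delta\leq1/(4\|v\|)$, then $2v$ is an upper point by (P1) and Lemma \ref{newton}. So we stop after $O(n\log(n+K))$ steps.

At a stop of the second kind, put $\xi=x^*-\ln v$. The logarithmic bound with $g=v^*/v$ gives $\Lambda\xi\geq f(v)-e$. Choose $i\in J$ with $h_i=\delta$, and let $c^T$ be row $i$ of $\Lambda_{JJ}^{-1}\Lambda_{JS}$. Then $c^T\xi\geq\delta>1/2$. On $J$ the vector $c$ is the $i$th unit vector, outside $J$ it is nonpositive, and $c^Te\geq0$. Thus $\sum_j|c_j|\leq2$ and $c^T\ln(v/a)\geq0$. This gives (B).

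Now run the ellipsoid method, starting from the smallest ball containing $[0,K+1]^S$. This box contains the cube $W=x^*+[0,1/8]^S$. If the centre $x$ is outside the box, cut with a violated coordinate. Otherwise compute $a=(e+2^{-k}x)^{2^k}$ by repeated squaring, where $2^k$ is the least power of $2$ above $4(K+1)^2$. Then $\|\ln a-x\|\leq1/8$. Apply the procedure above to $a$.

In case (B), each $x'\in W$ satisfies $c^T(x'-x)>-\frac14+\frac12-\frac14=0$. We keep this half space. In case (A), we record the upper point and keep the half space $e^Tx'\leq e^Tx$.

After $O(n^2\log(nK))$ steps the ellipsoid has smaller volume than $W$. So a cut of type (A) has removed a point of $W$. Its centre satisfies $e^Tx<e^Tx^*+n/8$, and the point $z'$ recorded there has $e^T\ln(z'/v^*)=O(n^2)$. Apply Lemma \ref{newton} to the minimum of $z$ and all recorded points.
\end{proof}

The next lemma is the counterpart of the test in Lemma \ref{contr}.

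\begin{lemma}\label{test}
Let $T$ be admissible, $f(v)=T(v)/v$, $K\geq2$ and $e\leq U\leq2^Ke$. With $\mathrm{poly}(N,\log K)$ arithmetic operations one can find an index $j$ and either a lower point $v$ of $f$ with $v_j=U_j/2$, or an upper point $z$ of $f$ with $z_j=U_j$ and $\|z\|\leq\|U\|^2$.
\end{lemma}
\begin{proof}
Start with $v=U$ and $J=\emptyset$. We maintain $v\leq U$, with equality outside $J$, and $1-2^{-K}\leq f_i^U(v)\leq1$ for $i\in J$. While some $j\notin J$ has $f_j^U(v)\leq1$, add it to $J$. Then $v_J$ is an upper point of $f^U$ with the other variables fixed, and Lemma \ref{logsolve} restores the conditions.

Suppose that we end with $J\neq S$. Then $f^U(v)\geq(1-2^{-K})e$, and Lemma \ref{maps} gives
\[f(v/2)\geq f^U(v/2)=f^U(v)+e/v\geq e.\]
Return $v/2$ and any $j\in S\setminus J$. If $J=S$, then $v$ is an upper point of $f^U$, so $v\geq e$. Let $t=U_j/v_j$ be the largest of the ratios $U_i/v_i$. Then $z=tv\geq U$ and $f(z)\leq f^U(z)\leq f^U(v)\leq e$.
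\end{proof}

\begin{theorem}\label{arith}
For every real $Z$-tensor with diagonal entries at most $1$ and every real $q$, the algorithm can be carried out with $\mathrm{poly}(N,\log\log(R/\epsilon))$ arithmetic operations.
\end{theorem}
\begin{proof}
Consider a subproblem $(T,M,\eta)$ and put $f(v)=T(v)/v$. By repeated squaring find the least power of two $K$ with $2^K\geq\max(16M^2,1/\eta)$. Apply Lemma \ref{test} with $U=4Me$. A lower point gives case (i). Otherwise we have an upper point $z$ with $\|z\|\leq2^K$, and $f$ has a root $v^*$.

We maintain the upper point $z$ and a set $B\subseteq S$, initially empty, with $z_j\leq4^{|B|}v_j^*$ for $j\in B$. Fix the variables in $B$ at $z_B$. This leaves an admissible map on $S\setminus B$, with a root $v'$. The restriction of $4^{|B|}v^*$ is an upper point for it by (P1), so $v'_j\leq4^{|B|}v_j^*$.

For $j\in S\setminus B$ keep integers $a_j<b_j$, initially $0$ and $K$, with $2^{a_j-1}\leq v_j'$ and $z_j\leq2^{b_j}$. Apply Lemma \ref{test} to the restricted map with $U_j=2^{c_j}$, where $c_j=(a_j+b_j)/2$. If it gives a lower point and the index $j$, set $a_j=c_j$. If it gives an upper point, replace $z_{S\setminus B}$ by its minimum with that point and set $b_j=c_j$. By (P1), $z$ remains an upper point of $f$.

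After at most $n\log_2K$ tests, some $j$ has $b_j=a_j+1$. Then $z_j\leq4v_j'\leq4^{|B|+1}v_j^*$. Add $j$ to $B$ and start the bisection again.

When $B=S$ we have $z\leq4^nv^*$. Lemma \ref{newton} then gives case (ii) in $O(n^2+\log K)$ steps. In the algorithm, $\log K=O(\log n+\log\log(R/\epsilon))$.
\end{proof}

We pass from high accuracy to exact answers by a separation bound, as in \cite{Ti}, \cite{ABKM} and \cite{ESY}.

\begin{theorem}\label{exact}
Let $\A$ be a rational $Z$-tensor, $q$ a rational vector, and $k\geq1$. With $\mathrm{poly}(L,k)$ arithmetic operations one can decide whether TCP$(q,\A)$ is solvable and, if it is, find $u$ with the same support as $u^*$ and $\|u-u^*\|\leq2^{-2^k}$. Solvability and this support can also be found in polynomial time with an oracle for PosSLP.
\end{theorem}
\begin{proof}
Take $H$ as in (\ref{H}), and put $R=H^d$ and $\tau=\min(2^{-2^k},1/H)$. Let $Z$ be the set of $t\geq0$ for which some $u\in[0,H]^n$ has the following two properties: $\A u^{m-1}+q\geq-te$, and no $z\in$ FEA$(q,\A)$ satisfies $z<u+\tau e$.

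The set $Z$ is closed by compactness, and $0\notin Z$. It is defined by a formula of length $\mathrm{poly}(L,k)$ with two blocks of quantifiers, in which $H$ and $\tau$ are introduced by repeated squaring. By Theorem \ref{sep} we can choose $\epsilon=2^{-2^{\mathrm{poly}(L,k)}}$ with $\epsilon(1+R)\notin Z$.

Run the algorithm as in Theorem \ref{arith}. If it rejects, the problem is infeasible. If it returns $u$, then $u\in[0,H]^n$ and $\A u^{m-1}+q\geq-\epsilon(1+R)e$. So there is a feasible point $z<u+\tau e$. With Theorem \ref{outer} this gives $u\leq u^*<u+\tau e$. The supports agree by (\ref{H}).

For the last statement take $k=1$. We must decide the comparisons made in this computation. Each asks for the sign of a circuit with rational inputs and $s\leq\mathrm{poly}(L)$ gates, which are arithmetic operations or roots. The value of each gate is defined by an existential formula of polynomial length. By Theorem \ref{sep} it is zero or has absolute value in $[1/H_1,H_1]$, where $H_1=2^{2^{\mathrm{poly}(L)}}$.

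We find the signs of the gates in order, and replace each gate found to be zero by the constant $0$. Suppose that each root is computed with error at most $\zeta$. An error $\chi\leq1/(2H_1)$ in the inputs of a gate causes an error at most $4H_1^3\chi+\zeta$ in its output. For $\zeta=(5H_1^3)^{-s-1}$ all errors are therefore below $1/(4H_1)$, which determines the next sign.

A root can be computed to this accuracy with polynomially many rational operations and comparisons. First bisect on the exponent, then bisect on the value to relative error $1/(2m)$, and then use the scalar Newton iteration. We are left with signs of rational circuits. These are PosSLP queries about numerators and denominators.
\end{proof}

Now we show that the oracle cannot be avoided.

\begin{theorem}\label{hard}
Fix $\gamma\in(0,1)$. From a straight line program for an integer $P$ one can construct, in polynomial time, a strong $M$-tensor $\A\in T_{3,n}$ with entries in $\{1,0,-\frac14,-1,-2,-3\}$ and a vector $q\in\{-1,0,1,2\}^n$ such that TCP$(q,\A)$ has a unique solution $u^*$, and
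\[P\leq0\ \Rightarrow\ \|u^*\|_0\leq n^\gamma,\qquad P>0\ \Rightarrow\ \|u^*\|_0\geq n-n^\gamma>n^\gamma.\]
\end{theorem}
\begin{proof}
Arrange the program in layers $0,\dots,D$. Layer $0$ consists of $0$ and $1$, every layer contains these two numbers, and layer $D$ contains $P$. Each entry of a later layer has the form $\pm ab\pm a'b'$, with $a,b,a',b'$ from the previous layer. This form covers copying, addition, subtraction and multiplication.

We remove subtraction by using complementary pairs, an idea taken from \cite{EY}. Put $\theta_0=1/2$ and $\theta_t=\theta_{t-1}^2/2$. To an entry $a$ of layer $t$ attach the two numbers $X_a^\pm=2^{2^t}(1\pm\theta_ta)$. In layer $0$ these lie in $\{1,2,3\}$. For $a,b$ in layer $t-1$,
\[X_a^+X_b^\pm+X_a^-X_b^\mp=2\cdot2^{2^t}(1\pm2\theta_tab).\]
So each number $X$ attached to a later layer is the mean of four products $X'X''$ of numbers attached to the previous layer. In particular all these numbers are at least $1$. Also $P>0$ if and only if $X_P^+>2^{2^D}$.

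For $\A=\mathcal I-\mathcal B$ of order three, the TCP is the system $y_i=\max(0,G_i(y)-q_i)$. Here $G_i$ can be any nonnegative combination of terms $\sqrt{y_jy_l}$. We describe the instance by such equations, beginning with a variable $w=1$.

Let $X$ be attached to layer $t\geq1$, and put $k=D-t$. Introduce variables $y_X$ and $y_X'$. For each of the four products $X'X''$ introduce a chain of variables
\[g_0=\sqrt{y_{X'}y_{X''}},\qquad g_l=\sqrt{g_{l-1}y_X}\quad(1\leq l\leq k).\]
Add the equations
\[y_X'=\max\Big(0,\frac14\sum g_k-1\Big),\qquad y_X=y_X'+1,\]
where the sum is over the four chains. For $t=0$ use one chain with $g_0=w$ and $k=D$, and replace $\frac14\sum g_k$ by $Xg_k$.

We claim that these equations have exactly one solution, and that in it $y_X=X^{2^k}$. If this holds in the previous layer, then $g_0=(X'X'')^{2^k}$ and $g_k=X'X''y_X^{1-2^{-k}}$. So in every layer, including layer $0$, the equations reduce to
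\[y_X=\max\big(1,Xy_X^{1-2^{-k}}\big).\]
Since $X\geq1$, the only solution is $X^{2^k}$.

Add a last chain with $g_0=y_{X_P^+}$ and $g_l=\sqrt{g_{l-1}w}$ for $1\leq l\leq D$. Then $g_D>2$ if and only if $P>0$. Let $n_0$ be the number of variables so far, and choose $n$ polynomial in $n_0$ with $n_0\leq n^\gamma<n/2$. Add $n-n_0$ variables, each equal to $\max(0,g_D-2)$. This gives the two bounds on $\|u^*\|_0$.

By Theorem \ref{strongM} it remains to find a positive $y$ with $y>G(y)$. Put $w=1$ and treat the layers in order. Put $y_X'=y_X/2$, and give each chain variable twice the value of its $G$. Then $g_k=O(y_X^{1-2^{-k}})$, so the inequality for $y_X'$ holds when $y_X$ is large. Give each remaining variable twice the value of its $G$ as well.
\end{proof}

\begin{corol}\label{equiv}
Finding the support of a sparse solution of a $Z$-tensor complementarity problem is equivalent to PosSLP under polynomial time Turing reductions. The same holds for finding its cardinality. Both statements remain true for third order strong $M$-tensors.
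\end{corol}
\begin{proof}
All sparse solutions have the support of $u^*$. Apply Theorems \ref{exact} and \ref{hard}.
\end{proof}

Finally we consider the larger class introduced in \cite{LQX}. It is as hard as arbitrary systems of polynomial inequalities.

\begin{theorem}
Deciding whether TCP$(-e,\A)$ is solvable, for a rational partially $Z$-tensor of order three, is $\exists\R$-complete.
\end{theorem}
\begin{proof}
Membership in $\exists\R$ is clear. For hardness, write $F(u)=\A u^2-e$. Take a variable $w$ and pairs of variables $(x,\bar x)$, with
\[F_w=w^2-1,\qquad F_{\bar x}=\bar xx-1,\qquad F_x=x\big(\bar x+\varphi_x(u)\big)-1,\]
where each $\varphi_x$ is a linear form. Every quadratic term of $F_i$ contains $u_i$, so $\A$ is a partially $Z$-tensor. Also $F_i\geq0$ forces $u_i\neq0$. Hence the solutions are the positive vectors with $w=1$, and with $\bar x=1/x$ and $\varphi_x(u)=0$ for all pairs. Any homogeneous linear equation can thus be imposed by adding a new pair.

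Give each variable in Theorem \ref{inv} a pair with $\varphi_x=0$. The equations there become $x=w$, $x+y=z$ and $y=\bar x$. The condition $1/2\leq x\leq2$ means $x+\bar x\leq5/2$. It is expressed by $x+\bar x+s+\bar s=\frac92w$, with a new pair $(s,\bar s)$ for which $\varphi_s=0$.
\end{proof}

\section{Conclusion}

We have determined the cost of finding a sparse solution of TCP$(q,\A)$ for every $Z$-tensor and every $q$. Up to an arbitrarily small backward error, the problem is solvable in polynomial time, and the support found lies in the support of every true solution. The exact support can be found with polynomially many arithmetic operations, and in the bit model this task is equivalent to PosSLP. For partially $Z$-tensors, deciding solvability is already $\exists\R$-complete. Our algorithms use the ellipsoid method, and we have not tried to optimize their exponents or tested them numerically.

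\end{document}
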